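\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\DeclareMathOperator{\E}{E}
\newcommand{\e}{\epsilon}
\newcommand{\h}{\widehat}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\Sh}{\mathbb{S}}

\title{A Counting Proof of the Relative Deviation Learning Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short counting proof of the two-sided relative deviation bounds of Cortes, Greenberg and Mohri. Its tools are a random permutation, the union bound and the inequality $1-x\le e^{-x}$, and one argument covers both sides. For the classical square-root normalization, the proof also doubles the exponent, to its optimal value. The generalization bounds for unbounded losses then follow from a single use of H\"older's inequality.
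\end{abstract}

\section{Introduction}

A uniform bound on the gap between true and empirical error treats all hypotheses alike, although the empirical error of an accurate hypothesis fluctuates much less than that of a poor one. Relative deviation bounds account for this by dividing the gap by a power $1/\alpha$ of the error. They give fast rates when the error is small, and they lead to guarantees for unbounded losses with a finite moment.

This paper gives a simpler proof of the main theorem of \citet{CGM}, which is the two-sided relative deviation bound for $1<\alpha\le2$. We restate it as Theorem~\ref{th:main} and prove it without using any of the results cited below.

The one-sided bound is due to Vapnik and Chervonenkis \citep[see][]{Vapnik}, and \citet{AST} gave it its usual form. A two-sided version for $\alpha=2$ appears in \citet{BBL}. The proof of \citet{CGM} compares the sample with a ghost sample of equal size, through a separate symmetrization lemma for each side, and then applies Hoeffding's inequality to a sum with random signs. Both lemmas rest on the fact that a binomial variable with mean greater than one reaches its mean with probability more than $1/4$. That fact required a paper of its own \citep{GM}; shorter proofs were later found by \citet{Doerr} and \citet{Pinelis}.

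The binomial estimate can be avoided by convexity. \citet{Panchenko} gave a general way to replace a ghost sample by its mean using Jensen's inequality. The simplest proof of the two-sided bound that we know, and the work closest to ours, is that of \citet{Portier} for $\alpha=2$. It also uses Jensen's inequality, followed by random signs and a sub-Gaussian estimate, and it lowers the leading factor from $4$ to $3/2$ on one side and to $1$ on the other. It needs a convexity lemma for two normalized exponentials. One of them is convex only for a range of parameters, so there are three estimates to make: one for each side, and a third for the sets that miss the sample.

The proof given here makes one estimate, and uses no binomial bound, convexity lemma or concentration inequality. Suppose that a set of probability $p$ contains only $k$ of the $m$ sample points, with $k$ well below $mp$. If $j$ more points are drawn, they all fall in the set with probability $p^j$. But when $m+j$ points, of which $k+j$ lie in the set, are put in random order, the last $j$ all lie in it with the much smaller probability $\prod_{i=1}^j\frac{k+i}{m+i}$. The ratio of these two numbers is the bound. The second side follows from the first by taking complements.

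Adding points and permuting them is the idea of \citet{VC}. Reading a power of a probability as the chance of an event about fresh points is also standard; the case $j=1$ underlies leave-one-out arguments such as that of \citet{HLW}. Ghost samples of size other than $m$ were used by \citet{Devroye}, \citet{Catoni} and \citet{LLM}. The last authors point out that the best size depends on $k$, but that their argument must fix it in advance or pay for a union bound. Our observation is that, for the event above, $j$ may grow with $k$ at no cost. We are not aware of an earlier use of this fact, or of an earlier statement of the resulting Theorem~\ref{th:sets}.

Section~\ref{sec:prelim} fixes the notation, and Section~\ref{sec:relative} contains the whole proof of the main theorem. Section~\ref{sec:unbounded} is a supplement, which recovers the bounds of \citet{CGM} for unbounded losses, first for $1<\alpha\le2$ and then for $\alpha>2$.

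\section{Preliminaries}
\label{sec:prelim}

Let $z_1,\dots,z_{2m}$ be independent points of a space $\cZ$ with common distribution $D$, and write $z_1^n=(z_1,\dots,z_n)$. The sample is $S=z_1^m$, and $\h D$ is its empirical distribution. The \emph{trace} of a set $A\subseteq\cZ$ on $z_1^n$ is the binary word $1_A(z_1)\cdots1_A(z_n)$. For a class $\cA$ of measurable sets, $\Sh_\cA(z_1^n)$ is the number of distinct traces of its members on $z_1^n$. As in \citet{CGM}, suprema over a class are assumed to be measurable.

In classification, $\cZ=\cX\times\{0,1\}$, $z_i=(x_i,y_i)$, and $H$ is a set of functions from $\cX$ to $\{0,1\}$. The error set of $h\in H$ is $A_h=\{(x,y)\colon h(x)\ne y\}$. The true and empirical errors of $h$ are $R(h)=D(A_h)$ and $\h R_S(h)=\h D(A_h)$. We write $\Sh_H(x_1^n)$ for the number of words $h(x_1)\cdots h(x_n)$ with $h\in H$. Adding the labels modulo $2$ is a bijection on words, so
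\begin{equation}
\label{eq:traces}
\Sh_{\{A_h\colon h\in H\}}(z_1^n)=\Sh_H(x_1^n).
\end{equation}
Throughout, $\e>0$, and $\beta=\frac{\alpha}{\alpha-1}$ is the exponent conjugate to $\alpha>1$.

\section{Relative deviation bounds}
\label{sec:relative}

The following lemma is the only probabilistic step. Empty products equal one.

\begin{lemma}
\label{lem:count}
Let $I\subseteq\{0,\dots,m\}$ and $\delta>0$. For $k\in I$, let $p_k>0$, and let $j_k\in\{0,\dots,m\}$ be nondecreasing in $k$. Assume that
\begin{equation}
\label{eq:product}
\prod_{i=1}^{j_k}\frac{k+i}{(m+i)\,p_k}\le\delta\qquad\text{for all }k\in I.
\end{equation}
Let $B_k$ be the event that some $A\in\cA$ has $\h D(A)=k/m$ and $D(A)\ge p_k$. Then
\[
\sum_{k\in I}\Pr[B_k]\le\delta\,\E[\Sh_\cA(z_1^{2m})].
\]
\end{lemma}

\begin{proof}
Fix $k\in I$ and write $j=j_k$. Let $T_k$ be the set of traces on $z_1^{m+j}$ that have exactly $m-k$ zeros. We claim that
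\begin{equation}
\label{eq:twoways}
p_k^{\,j}\Pr[B_k]\;\le\;\Pr[\text{some word of $T_k$ ends in $j$ ones}]\;\le\;\E|T_k|\,\prod_{i=1}^j\frac{k+i}{m+i}.
\end{equation}
For the first inequality, fix a sample in $B_k$ and a set $A$ that witnesses this. With probability at least $p_k^{\,j}$ the next $j$ points all fall in $A$, and the trace of $A$ is then such a word. For the second, permute the $m+j$ points uniformly at random, which preserves their joint law. Each word of $T_k$ has $k+j$ ones, so after the permutation it ends in $j$ ones with probability $\frac{k+j}{m+j}\cdots\frac{k+1}{m+1}$. The union bound gives the claim.

By \eqref{eq:product} and \eqref{eq:twoways}, $\Pr[B_k]\le\delta\E|T_k|$. Now every word of $T_k$ is a prefix of a trace on $z_1^{2m}$. A given trace has a prefix in $T_k$ for at most one $k$: as $k$ grows, the number of zeros among its first $m+j_k$ letters cannot decrease, whereas $m-k$ strictly decreases. Hence $\sum_k|T_k|\le\Sh_\cA(z_1^{2m})$.
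\end{proof}

We apply the lemma with a normalization for which complements exchange the two sides.

\begin{theorem}
\label{th:sets}
For any class $\cA$,
\begin{align*}
\Pr\Big[\exists A\in\cA\colon D(A)-\h D(A)>\e\sqrt{D(A)(1-\h D(A))}\Big]
&\le\E[\Sh_\cA(z_1^{2m})]\,e^{(1-m\e^2)/2},\\
\Pr\Big[\exists A\in\cA\colon \h D(A)-D(A)>\e\sqrt{\h D(A)(1-D(A))}\Big]
&\le\E[\Sh_\cA(z_1^{2m})]\,e^{(1-m\e^2)/2}.
\end{align*}
\end{theorem}

\begin{proof}
The second inequality is the first one for the class of complements, which has the same number of traces.

For $0\le k<m$, let $t_k$ be the positive root of $t(t-\e^2)=\e^2\frac{k}{m-k}$, so that $\e^2=t_0<t_1<\cdots$. With $q_k=k/m$ and $p_k=q_k+(1-q_k)t_k$, this equation reads
\begin{equation}
\label{eq:threshold}
(1-q_k)\,t_k^2=\e^2p_k.
\end{equation}
Suppose that $A$ witnesses the first event. Then $\h D(A)=q_k$ for some $k<m$, and $D(A)=q_k+(1-q_k)t$ for some $t\in(0,1]$. Squaring the condition on $A$ gives $(1-q_k)t^2>\e^2D(A)$, that is, $t>t_k$. Thus $t_k<1$ and $D(A)>p_k$. The event is therefore covered by the events $B_k$ of Lemma~\ref{lem:count}, with $I=\{k\colon t_k<1\}$.

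Take $j_k=\lfloor mt_k\rfloor$. To check \eqref{eq:product}, fix $k\in I$ and write $d=mt_k\ge m\e^2$ and $j=\lfloor d\rfloor$. Since $\frac{k+i}{m+i}=q_k+(1-q_k)\frac{i}{m+i}\le p_k-(1-q_k)\frac{d-i}{m}$, identity \eqref{eq:threshold} gives
\[
\frac{k+i}{(m+i)\,p_k}\le1-\frac{m\e^2}{d^2}(d-i).
\]
Also $2\sum_{i=1}^j(d-i)=d(d-1)+(d-j)(j+1-d)\ge d(d-1)$. Using $1-x\le e^{-x}$, we get
\[
\prod_{i=1}^{j}\frac{k+i}{(m+i)\,p_k}\le\exp\Big(-\frac{m\e^2}{2}+\frac{m\e^2}{2d}\Big)\le e^{(1-m\e^2)/2}.\qedhere
\]
\end{proof}

The other normalizations reduce to this one.

\begin{corollary}
\label{cor:alpha}
Let $1<\alpha\le2$. Each of the events
\[
\big\{\exists A\in\cA\colon D(A)-\h D(A)>\e\,D(A)^{1/\alpha}\big\},\qquad
\big\{\exists A\in\cA\colon \h D(A)-D(A)>\e\,\h D(A)^{1/\alpha}\big\}
\]
has probability at most $\E[\Sh_\cA(z_1^{2m})]\,e^{(1-m\e^\beta)/2}$.
\end{corollary}

\begin{proof}
Let $u,v\in[0,1]$ satisfy $u-v>\e u^{1/\alpha}$. Since $\beta\ge2$ and $u-v\le u$,
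\[
\e^\beta<\frac{(u-v)^\beta}{u^{\beta-1}}\le\frac{(u-v)^2}{u}.
\]
Thus $u-v>\e^{\beta/2}\sqrt{u(1-v)}$, and Theorem~\ref{th:sets} applies with $\e^{\beta/2}$ in place of $\e$.
\end{proof}

The main theorem of \citet{CGM} is a weaker form of this corollary.

\begin{theorem}
\label{th:main}
Let $H$ be any set of functions from $\cX$ to $\{0,1\}$, let $1<\alpha\le2$, and let $\tau>0$. Then
\begin{align*}
\Pr\bigg[\sup_{h\in H}\frac{R(h)-\h R_S(h)}{(R(h)+\tau)^{1/\alpha}}>\e\bigg]
&\le4\E[\Sh_H(x_1^{2m})]\exp\bigg(-\frac{m^{2(\alpha-1)/\alpha}\,\e^2}{2^{(\alpha+2)/\alpha}}\bigg),\\
\Pr\bigg[\sup_{h\in H}\frac{\h R_S(h)-R(h)}{(\h R_S(h)+\tau)^{1/\alpha}}>\e\bigg]
&\le4\E[\Sh_H(x_1^{2m})]\exp\bigg(-\frac{m^{2(\alpha-1)/\alpha}\,\e^2}{2^{(\alpha+2)/\alpha}}\bigg).
\end{align*}
\end{theorem}

\begin{proof}
Put $s=m\e^\beta$. By Corollary~\ref{cor:alpha} for the error sets and \eqref{eq:traces}, both probabilities are at most $\E[\Sh_H(x_1^{2m})]\,e^{(1-s)/2}$. The fraction in the stated exponent is $c=s^{2/\beta}/2^{1+2/\alpha}\le(1+s)/4$. Hence $e^{(1-s)/2}\le e^{1-2c}\le4e^{-c}$.
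\end{proof}

For $\alpha=2$, Corollary~\ref{cor:alpha} has the exponent $m\e^2/2$, where Theorem~\ref{th:main} and the bounds of \citet{Portier} have $m\e^2/4$. The constant $1/2$ cannot be increased, whatever the leading constant. Indeed, let $\cA$ consist of one set of probability $p\in(0,1)$, and let $\e=r/\sqrt m$. By the central limit theorem, both probabilities tend to the standard normal tail at $r/\sqrt{1-p}$ as $m\to\infty$. The logarithm of this tail is asymptotic to $-r^2/(2(1-p))$ as $r\to\infty$, and $p$ can be arbitrarily small.

\section{Generalization bounds for unbounded losses}
\label{sec:unbounded}

Let $H$ now be any hypothesis set and $L(h,z)\ge0$ a loss. We write $\cL(h)$ and $\cL_\alpha(h)$ for the first and $\alpha$th moments of $L(h,\cdot)$ under $D$, and $\h\cL(h)$ and $\h\cL_\alpha(h)$ for those under $\h D$. Assume that $\cL_\alpha(h)<\infty$ for all $h$, and let $Q$ be the class of sets $\{z\colon L(h,z)>t\}$ with $h\in H$ and $t\in\mathbb R$.

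Following \citet{Vapnik} and \citet{CGM}, we integrate a relative deviation bound for $Q$ over $t$. This step is deterministic. Below, $X$ and $Y$ are nonnegative random variables with finite $\alpha$th moments, and
\[
G(t)=\Pr[X>t],\qquad \Delta(t)=\Pr[X>t]-\Pr[Y>t]\le G(t).
\]
In the applications, $S$ and $h$ are fixed, and $X$ and $Y$ are the loss $L(h,\cdot)$ under $D$ and under $\h D$, in either order. The next lemma applies H\"older's inequality to the quantile function, a standard device for distortion risk measures \citep[see, e.g.,][]{LWW}.

\begin{lemma}
\label{lem:holder}
Let $w\ge0$ belong to $L^\beta(0,1)$. If $\Delta(t)\le\int_0^{G(t)}w(u)\,du$ for all $t\ge0$, then $\E X-\E Y\le\|w\|_\beta\|X\|_\alpha$.
\end{lemma}

\begin{proof}
The decreasing rearrangement $X^*(u)=\int_0^\infty1_{u<G(t)}\,dt$ has the law of $X$ when $u$ is uniform on $(0,1)$. By Tonelli's theorem and H\"older's inequality,
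\[
\E X-\E Y=\int_0^\infty\Delta(t)\,dt\le\int_0^1w(u)X^*(u)\,du\le\|w\|_\beta\|X\|_\alpha.\qedhere
\]
\end{proof}

\subsection{Moments of order $1<\alpha\le2$}

\begin{theorem}
\label{th:low}
Let $1<\alpha\le2$, $\e\le1$ and $0\le\tau\le\e^\beta$. If $\Delta(t)\le\e(G(t)+\tau)^{1/\alpha}$ for all $t\ge0$, then
\[
\E X-\E Y\le\Gamma_*\,\e\,\|X\|_\alpha,\qquad\text{where }\Gamma_*=\Big(\beta+\beta\alpha^{-\beta}\log\frac1\e\Big)^{1/\beta}.
\]
\end{theorem}

\begin{proof}
Let $a=\beta\e^\beta$. Set $w(u)=1$ for $u\le a$ and $w(u)=\frac\e\alpha u^{-1/\beta}$ for $u>a$. From $\log\beta\ge1-1/\beta=1/\alpha$ we get $\beta^\alpha\ge\beta(1+(\alpha-1)\log\beta)\ge\beta+1$. Therefore
\[
\e(a+\tau)^{1/\alpha}\le\e^\beta(\beta+1)^{1/\alpha}\le a.
\]
For $u>a$, the derivative of $\e(u+\tau)^{1/\alpha}$ is at most $w(u)$. It follows that $\min\{u,\e(u+\tau)^{1/\alpha}\}\le\int_0^uw$ for all $u\in[0,1]$. So Lemma~\ref{lem:holder} applies, and
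\[
\|w\|_\beta^\beta\le a+\Big(\frac\e\alpha\Big)^\beta\int_{\e^\beta}^1\frac{du}{u}=(\Gamma_*\e)^\beta.\qedhere
\]
\end{proof}

Theorem~\ref{th:low} with $\tau=0$ and Corollary~\ref{cor:alpha} for the class $Q$ give the learning bounds.

\begin{corollary}
\label{cor:low}
Let $1<\alpha\le2$ and $\e\le1$. Each of the events
\[
\big\{\exists h\colon\cL(h)-\h\cL(h)>\Gamma_*\e\,\cL_\alpha(h)^{1/\alpha}\big\},\qquad
\big\{\exists h\colon\h\cL(h)-\cL(h)>\Gamma_*\e\,\h\cL_\alpha(h)^{1/\alpha}\big\}
\]
has probability at most $\E[\Sh_Q(z_1^{2m})]\,e^{(1-m\e^\beta)/2}$.
\end{corollary}

\subsection{Moments of order $\alpha>2$}

\begin{theorem}
\label{th:high}
Let $\alpha>2$ and $0\le\tau\le\e^2$. If $\Delta(t)\le\e\sqrt{G(t)+\tau}$ for all $t\ge0$, then
\[
\E X-\E Y\le\big(\Lambda_*+\tau^{\frac{\alpha-2}{2\alpha}}\big)\,\e\,\|X\|_\alpha,\qquad\text{where }\Lambda_*=2^{-1/\alpha}\Big(\frac{\alpha-1}{\alpha-2}\Big)^{1/\beta}.
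\]
\end{theorem}

\begin{proof}
Set $w(u)=\frac{\e}{2\sqrt u}+1_{u\le\e\sqrt\tau}$. Then $\int_0^uw=\e\sqrt u+\min\{u,\e\sqrt\tau\}\ge\min\{u,\e\sqrt{u+\tau}\}$, so Lemma~\ref{lem:holder} applies. Since $\beta<2$ and $\sqrt\tau\le\e$,
\[
\|w\|_\beta\le\frac\e2\Big(1-\frac\beta2\Big)^{-1/\beta}+(\e\sqrt\tau)^{1/\beta}\le\e\Lambda_*+\e\,\tau^{\frac{\alpha-2}{2\alpha}}.\qedhere
\]
\end{proof}

We again take $\tau=0$, and now use Theorem~\ref{th:sets} for the class $Q$.

\begin{corollary}
\label{cor:high}
Let $\alpha>2$. Each of the events
\[
\big\{\exists h\colon\cL(h)-\h\cL(h)>\Lambda_*\e\,\cL_\alpha(h)^{1/\alpha}\big\},\qquad
\big\{\exists h\colon\h\cL(h)-\cL(h)>\Lambda_*\e\,\h\cL_\alpha(h)^{1/\alpha}\big\}
\]
has probability at most $\E[\Sh_Q(z_1^{2m})]\,e^{(1-m\e^2)/2}$.
\end{corollary}

Theorems~\ref{th:low} and~\ref{th:high} hold for every sample and for all values of $\e$ and $\tau$ allowed in Section~4 of \citet{CGM}. Appendix~\ref{app} shows that their constants are no larger than the ones given there. They therefore imply the two theorems of that section, which reduce unbounded losses to classification.\footnote{In the 2013 version, the second inequality of the theorem for $1<\alpha\le2$ repeats the left-hand side of the first. We read it with true and empirical quantities exchanged, as in the corollary that follows it there.}

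\section{Conclusion}

Both relative deviation bounds come from estimating, in two ways, the probability that a run of new points falls in a set that the sample underweights. The length of the run can be adapted to the empirical error, because each trace on $2m$ points is counted at most once. This count replaces the symmetrization lemmas and the concentration step of the earlier proofs, and for $\alpha=2$ it gives the optimal constant in the exponent.

\appendix
\section{Comparison of the constants in Section~\ref{sec:unbounded}}
\label{app}

In our notation, the constants of \citet{CGM} are
\begin{align*}
\Gamma&=\frac{(1+\tau)^{1/\alpha}}{\beta}+\frac{\beta^{\alpha-1}}{\alpha}\big(1+\beta^{-\alpha}\tau^{1/\alpha}\big)^{1/\alpha}\Big(1+\beta^{1-\alpha}\log\frac1\e\Big)^{1/\beta},\\
\Lambda&=2^{-2/\alpha}\Big(\frac{\alpha}{\alpha-2}\Big)^{1/\beta}+\beta\,\tau^{\frac{\alpha-2}{2\alpha}}.
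\end{align*}

\begin{lemma}
Let $\e\le1$ and $\tau\ge0$. Then $\Gamma_*\le\Gamma$ for $1<\alpha\le2$, and $\Lambda_*+\tau^{\frac{\alpha-2}{2\alpha}}\le\Lambda$ for $\alpha>2$.
\end{lemma}

\begin{proof}
Put $b=\beta^{\alpha-1}/\alpha$ and $y=\beta\alpha^{-\beta}\log(1/\e)$. The weighted arithmetic--geometric mean inequality gives $\beta^{1/\beta}=1^{1/\beta}(\beta^{\alpha-1})^{1/\alpha}\le1/\beta+b$. By the triangle inequality for the $\beta$-norm on $\mathbb R^2$,
\[
\Gamma_*=(\beta+y)^{1/\beta}\le\big((1/\beta+b)^\beta+y\big)^{1/\beta}\le1/\beta+(b^\beta+y)^{1/\beta}.
\]
The right-hand side is the value of $\Gamma$ at $\tau=0$, and $\Gamma$ increases with $\tau$.

For $\alpha>2$, the ratio of $\Lambda_*$ to the first term of $\Lambda$ is $(2/\beta^{\alpha-1})^{1/\alpha}$. This is at most one, since $\beta^{\alpha-1}=(1+\frac1{\alpha-1})^{\alpha-1}\ge2$ by Bernoulli's inequality. The terms in $\tau$ compare as required because $\beta>1$.
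\end{proof}

\end{document}
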